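\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{A Truthful-in-Expectation $3/5$-Approximation for Base Station
Association and Power Allocation in Downlink OFDMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint choice of user association, channel assignment and
transmit power in a downlink OFDMA network whose base stations use disjoint
bands and whose users hold their channel gains privately. Hong and Garcia
gave a mechanism whose equilibria attain $1/2$ of the optimal throughput and
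in which truthful reporting is optimal when the association is held fixed.
We give a centralized randomized mechanism that attains $3/5$ of the optimum
in expectation. It is truthful in expectation for the whole decision,
association included, and every outcome meets every power budget. Its
expected running time is polynomial, though of very high degree. No ratio
above $1-1/e\approx0.632$ is possible unless $\mathrm{NP}=\mathrm{RP}$. We
come arbitrarily close to $1-1/e$ when the number of base stations is fixed.
We do the same, for any number of base stations, against allocations in
which each user takes a sufficiently small share of a power budget, and
there the constant is optimal. The general gap between $3/5$ and $1-1/e$
remains open.
\end{abstract}

\begin{IEEEkeywords}
Base Station Association, Water-Filling, Truthfulness in Expectation,
Randomized Rounding, Contention Resolution, Hardness of Approximation
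\end{IEEEkeywords}

\section{Introduction}

Several base stations (BSs) cover one area on disjoint frequency bands. Each
user must be attached to a single BS, and each BS must divide its channels
and its power among the users attached to it. The operator wants to maximize
the total throughput. This model, which describes for instance a
heterogeneous network with several access technologies, was studied by Hong
and Garcia \cite{HG}. Three difficulties meet in it.

1) The channel gains are measured by the users. A false report can change
both the resources a user receives within a cell and the cell that serves it.

2) The optimum is NP-hard to compute. Vickrey--Clarke--Groves (VCG) taxes
generally lose their incentive properties when an approximate solution is
substituted for it.

3) The best powers depend on the association, and conversely. A lottery that
meets a power budget on average may exceed it in a given outcome.

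We therefore ask for a tractable mechanism that has a throughput guarantee,
gives no reward for misreporting, and always returns a feasible allocation.

\subsection{Literature Review}

The closest work is \cite{HG}. There each BS runs a VCG mechanism and the
users choose their BSs in a game. The throughput of a cell is shown to be
submodular in its set of users, and the main efficiency result
\cite[Theorem 3]{HG} states that every Nash equilibrium attains half of the
optimum. Truthfulness is proved for a fixed association, and convergence to
an equilibrium is proved without a polynomial time bound. Thekumparampil,
Thangaraj and Vaze \cite{TTV} use the submodularity of water-filling to
obtain the factor $1/2$ for an online association problem.

If incentives are ignored, submodularity and Vondr\'ak's algorithm \cite{V}
give $1-1/e$. If the powers are fixed in advance, the throughput of a cell is
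a weighted coverage function, and the convex rounding of Dughmi, Roughgarden
and Yan \cite{DRY} gives $1-1/e$ truthfully in expectation. That method needs
a concavity property which fails under power control
(Example~\ref{ex:poisson}). We know of no earlier polynomial-time mechanism
for the joint problem that is truthful in expectation and beats $1/2$.

Lavi and Swamy \cite{LS}, building on \cite{CV}, showed how to turn the
rounding of a linear program into a truthful lottery. Related methods have
been applied to spectrum auctions \cite{HK}. We use their reduction. It
requires a rounding that works for arbitrary nonnegative objective
coefficients, so the submodularity of the throughput does not suffice. Our
rounding also draws on the fair contention resolution of Feige and Vondr\'ak
\cite{FV}, on rounding by exponential clocks \cite{KT,BNS}, on the Poisson
comparison for submodular functions in \cite{CCPV}, and on the usual
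separation of large and small items under a knapsack constraint (see
\cite{CVZ}).

\subsection{Contributions}

\begin{itemize}
\item We raise the guarantee from $1/2$ to $3/5$ in expectation, for all
gains and all numbers of users, BSs and channels. The mechanism is exactly
truthful in expectation and runs in expected polynomial time
(Theorem~\ref{thm:main}).

\item The proof rests on two rounding results. The first schedules a cell
under a hard power budget when users are available independently with
arbitrary probabilities (Lemma~\ref{lem:cell}). The second divides a user
among BSs that make independent fractional requests for it
(Lemma~\ref{lem:share}).

\item We obtain $1-1/e-\epsilon$ for any fixed number of BSs
(Corollary~\ref{cor:fixed}). We also obtain it against allocations in which
each user takes a small enough share of a budget (Theorem~\ref{thm:light}),
where it matches the hardness bound of Theorem~\ref{thm:hard}.
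\end{itemize}

Unlike the scheme of \cite{HG}, our mechanisms need a central controller and
risk-neutral users. The running time in Theorem~\ref{thm:main} has a very
large constant exponent, so that theorem does not provide a practical
protocol.

Section~\ref{sec:model} states the problem and its complexity.
Section~\ref{sec:design} constructs and rounds a relaxation, and
Section~\ref{sec:mech} turns it into a mechanism. Section~\ref{sec:ext}
contains the extensions, and Section~\ref{sec:concl} concludes. The longer
proofs are in the Appendix.

{\it Notations}: Logarithms are natural and $t^+=\max\{t,0\}$. A finite set
is identified with its indicator vector. A set of nonnegative vectors is
{\it down-closed} if it contains $y'$ whenever it contains some $y\ge y'\ge0$.

\section{System Model and Problem Formulation}\label{sec:model}

There are $N$ users, $W$ BSs and $K$ channels. The channels are partitioned
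into sets $\cK_w$, one for each BS $w$. We measure power as a fraction of the
budget of the transmitting BS. The budget, the noise power and the capacity
gap are absorbed into the gain $g_i^k\ge0$ of user $i$ on channel $k$. The
public constant $\gamma_w\ge0$ is the product of the weight of BS $w$ and its
channel bandwidth. All inputs are rational.

A {\it link} $j=(i,k,p)$ is a transmission to user $i$ on channel
$k\in\cK_w$ with power $p\in(0,1]$. Its value is the weighted rate
\[
v_j=\gamma_w\log(1+g_i^kp).
\]
A {\it schedule} is a set of links in which no channel occurs twice, the
links of each user lie in one cell, and the powers in each cell sum to at
most one. Users without links can be attached anywhere, and unused channels
get no power. The system problem of \cite{HG} is then
\begin{equation}
\OPT=\max\{v\cdot z:\ z\text{ is a schedule}\}.\tag{SYS}
\end{equation}
We write $\OPT_\delta$ for the maximum over schedules in which the total
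power of each user is at most $\delta$.

The gains $g_i=(g_i^k)_k$ are known only to user $i$. As in \cite{HG}, its
utility is the value of its links, evaluated at its {\it true} gains, minus
a tax $T_i$. A mechanism maps reported gains to a random schedule and taxes.
It is {\it truthful in expectation} if reporting $g_i$ maximizes the expected
utility of user $i$ whatever the others report. It is {\it individually
rational} if this expected utility is nonnegative.

\subsection{The Per-BS Problem: Few Power Levels Suffice}

Once its users are fixed, a BS gives each channel $k$ to the user with the
largest gain $g^k$ and water-fills. The next lemma shows that the nonzero
powers can be taken within a constant ratio of one another. A user that
occupies many channels then also consumes much power, which our rounding
will need.

\begin{lemma}\label{lem:levels}
Let $H\ge3$ be an integer, and let $R$ be the maximum of
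$\sum_{k\in\cK_w}\log(1+g^kp^k)$ over $p\ge0$ with $\sum_kp^k\le1$. There are
an integer $L$ with $H\le L\le H|\cK_w|$ and levels $\ell^k\in\{0,\dots,H\}$
with $\sum_k\ell^k\le L$ such that
\[
\sum_k\log(1+g^k\ell^k/L)\ge\Big(1-\frac1{H-1}\Big)R.
\]
\end{lemma}

{\it Proof:} Assume that some gain is positive. The optimal powers are
$p^k=(\nu-1/g^k)^+$ for a water level $\nu$, and they sum to one. Let
$p^*=\max_kp^k$ and $L=\lfloor H/p^*\rfloor$. Then $L$ lies in the stated
range, $Lp^k\le H$, and $L\nu\ge Lp^*\ge H-1$.

Round each $Lp^k$ at random to its floor or ceiling $\ell^k$, preserving
every mean and the sum $L$. This is possible because a box with integer
corners, cut by an integer sum constraint, is an integral polytope. Put
$d^k=\ell^k/L-p^k$. Then $\E d^k=0$, $\E(d^k)^2\le p^k/L$ and
$|d^k|/\nu\le1/2$. The rate of an active channel changes by
$\log(1+d^k/\nu)\ge d^k/\nu-(d^k/\nu)^2$, so the expected total loss is at
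most $1/(L\nu^2)$. Finally, $\log(1+t)\ge t/(1+t)$ gives
$R\ge\sum_kp^k/\nu=1/\nu$. The expected loss is thus at most $R/(H-1)$.\done

\subsection{The Overall Problem: Limits of Approximation}

Problem (SYS) is NP-hard \cite{HG}. At high signal-to-noise ratio it also
inherits the inapproximability of welfare maximization with coverage
valuations \cite{KLMM}. The short reduction is in the Appendix.

\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$ and $\delta\in(0,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no
algorithm with expected polynomial running time returns, on every instance,
a schedule of expected value at least $(1-1/e+\epsilon)\OPT_\delta$. In
particular this holds for $\OPT=\OPT_1$.
\end{theorem}

\section{Mechanism Design through a Linear Relaxation}\label{sec:design}

We first show why the two closest methods do not settle the problem.

\begin{example}\label{ex:game}
Take two users and two BSs with one channel each. User $i$ is nearest to BS
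$i$ and has rate $2$ there. Because of fading it has rate $3$ at the other
BS. In the game of \cite{HG}, the utility of a user is its marginal
contribution to its cell. The dynamics start from the nearest-BS association
and stay there, since a user who moves gets $1$ instead of $2$. Now let user
$1$ report a zero gain to BS $1$ and follow the protocol accordingly. The
only pure equilibrium of the reported game exchanges the two users, and user
$1$ ends with rate $3$ and no tax. Thus VCG taxes in each cell do not make
the whole procedure truthful.\done
\end{example}

\begin{example}\label{ex:poisson}
Let $R(S)$ be the water-filling throughput of a cell with user set $S$ and
$\gamma_w=1$. The method of \cite{DRY} includes each user $i$ in $S$
independently with probability $1-e^{-x_i}$, and needs $\E R(S)$ to be
concave in $x$. The Hessian at $x=0$ has entries
$R(\{i,i'\})-R(\{i\})-R(\{i'\})$.

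Take $25$ strong channels of gain $1$ and one weak channel of gain $2/3$. One
user hears only the weak channel. For each strong channel, one user hears
only that channel, and another hears it together with the weak one. Adding
the weak channel to zero, one or two strong channels raises the throughput
by $\log\frac53$, $\log\frac{49}{48}$ or $0$, respectively. In the direction
that is $+1$ on the one-channel users and $-1$ on the others, the quadratic
form of the Hessian is therefore $25\log\frac{49}{48}-\log\frac53>0$. So
concavity fails.\done
\end{example}

\subsection{Modes and the Relaxation}

Fix integers $H\ge3$ and $M\ge\max\{25,H\}$. Let $\cJ$ be the set of links
whose power is $\ell/L$ for some integers $1\le\ell\le H\le L\le HK$. Let
$\cJ_i$ be the set of links of user $i$ in $\cJ$.

Each BS $w$ has a list of {\it modes}. A mode $\sigma$ specifies a polytope
$Q_\sigma$ of pairs $(x,y)$. Here $x\in[0,1]^N$ is the vector of
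{\it requests} of the BS for the users, and $y\ge0$ is indexed by the links
of $\cJ$ in cell $w$. There are two kinds of modes.

A {\it small mode} is a schedule $z\subseteq\cJ$ of cell $w$ with at most $M$
links, possibly none. Its polytope is given by $0\le y\le z$, with $x$ equal
to the indicator of the users served by $z$.

A {\it large mode} is a pair $(L,B)$, where $M<L\le H|\cK_w|$ is an integer
and $B$ is a set of at most $M$ users. We call these users {\it heavy} and
all others {\it light}. In this mode $y$ is supported on links of power
$\ell_j/L$ with {\it level} $\ell_j\in\{1,\dots,H\}$. Write $y_{ik}$ for the
sum of $y_j$ over the links of user $i$ on channel $k$. The constraints are
\begin{align}
&\sum_iy_{ik}\le1\quad\forall k,\qquad y_{ik}\le x_i\quad\forall i,k,\qquad
\sum_j\ell_jy_j\le L,\label{eq:basic}\\
&x_i=1\quad\forall i\in B,\qquad
\sum_ky_{ik}\le\frac LM\,x_i\quad\forall i\notin B.\label{eq:light}
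\end{align}

Let $\cY\subseteq[0,1]^{\cJ}$ consist of the vectors $y=(y_w)_w$ for which
there are requests $x_w=(x_{iw})_i$ with
\begin{equation}\label{eq:range}
(x_w,y_w)\in\operatorname{conv}\bigcup_{\sigma\text{ mode of }w}Q_\sigma
\quad\forall w,\qquad\sum_wx_{iw}\le1\quad\forall i.
\end{equation}
This set is down-closed and does not depend on the gains. For fixed $H$ and
$M$ there are polynomially many modes. Give each mode a probability variable
and a copy of $(x,y)$ scaled by that variable. This represents $\cY$ as the
projection of a polytope of polynomial size.

\begin{lemma}\label{lem:relax}
$\max_{y\in\cY}v\cdot y\ge(1-\frac1{H-1})\OPT$.
\end{lemma}

{\it Proof:} Apply Lemma~\ref{lem:levels} in each cell of an optimal
solution, and let $x_w$ indicate the users then served by BS $w$. The new
schedule of the cell has at most $L$ links. If $L\le M$, it is a small mode.
Otherwise let $B$ be the set of users with more than $L/M$ links. Then
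$|B|\le M$, and \eqref{eq:basic} and \eqref{eq:light} hold.\done

\subsection{Rounding within a Cell}

A BS that requests a user at level $x$ may obtain it with a probability $\pi$
that is smaller or larger than $x$. We measure what this is worth by
\[
u(x,\pi)=1-(1-\pi)^{1/x}\quad(0<x\le1),\qquad u(0,\pi)=0.
\]
This function is concave and nondecreasing in $\pi$, and $u(x,0)=0$.

\begin{lemma}\label{lem:cell}
Let $(x,y)\in Q_\sigma$, and let $S$ contain each user $i$ independently with
a given probability $\pi_i$. From $S$, the BS can generate a random schedule
of its cell that serves only users in $S$ and contains each link $j\in\cJ_i$
of the cell with probability at least
\[
\big(1-3H/\sqrt M\big)\,y_j\,u(x_i,\pi_i).
\]
\end{lemma}

The proof is in the Appendix. The bound for a link involves only its own
user, so the conflicts between BSs can be resolved one user at a time.

\subsection{Sharing a User among the BSs}

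\begin{lemma}\label{lem:share}
Let $(x_w,\mu_w)$, $w=1,\dots,W$, be independent random pairs with finite
support in $[0,1]\times[0,\infty)$. Suppose that $\sum_w\E x_w\le1$ and that
$\mu_w=0$ whenever $x_w=0$. Then
\begin{equation}\label{eq:share}
\E\max\Big\{\sum_w\mu_wu(x_w,\pi_w):\ \pi\ge0,\ \sum_w\pi_w\le1\Big\}
\ge0.6004\sum_w\E\mu_w.
\end{equation}
\end{lemma}

For requests in $\{0,1\}$, this holds with constant $1-1/e$ by fair
contention resolution \cite{FV}. Fractional requests have strictly concave
returns, so they also suffer from fluctuations in the competing demand. The
proof in the Appendix controls this loss by a proportional rule that favors
larger requests.

\begin{proposition}\label{prop:round}
Let $H=10^4+1$ and $M=(3\cdot10^4H)^2$. Given $y\in\cY$ and any $c\ge0$, one
can generate a random schedule $z$ with $\E[c\cdot z]\ge0.6002\,c\cdot y$.
\end{proposition}

{\it Proof:} Using \eqref{eq:range}, each BS independently draws a mode and a
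point $(\tilde x_w,\tilde y_w)$ of its polytope, from a finite distribution
with mean $(x_w,y_w)$. Let $\mu_{iw}$ be the sum of $c_j\tilde y_j$ over the
links of user $i$ in cell $w$. For each $i$, the pairs
$(\tilde x_{iw},\mu_{iw})$ satisfy the hypotheses of Lemma~\ref{lem:share}.

For each user compute shares $(\pi_{iw})_w$ that attain at least
$1-2\cdot10^{-4}$ times the maximum in \eqref{eq:share}. Dynamic programming
over multiples of $10^{-4}/W$ suffices. Indeed, scaling optimal shares by
$1-10^{-4}$ and rounding them up to this grid keeps them feasible, and by
concavity loses at most a fraction $10^{-4}$. The remaining tolerance covers
the numerical evaluation of $u$.

Attach user $i$ to BS $w$ with probability $\pi_{iw}$, independently across
users, and apply Lemma~\ref{lem:cell} in every cell, conditionally on the
points drawn. The union of the cell schedules is a schedule, and
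\[
\E[c\cdot z]\ge(1-10^{-4})\sum_i\E\sum_w\mu_{iw}u(\tilde x_{iw},\pi_{iw})
\ge0.9999\cdot0.9998\cdot0.6004\;c\cdot y.
\]
The last constant exceeds $0.6002$.\done

\section{A Randomized Mechanism}\label{sec:mech}

Table~\ref{tab:mech} gives the mechanism, with rational constants
$\rho,\zeta\in(0,1)$. It is the reduction of \cite{LS} with an added random
perturbation, in the spirit of \cite{DR}. The perturbation lets us optimize
exactly although the values $v_j$ are logarithms. The rounding procedure is
used only to find the schedules in step S3.

\begin{table}[htb]
\caption{The Mechanism}\label{tab:mech}
\centering\small
\begin{tabular}{|p{0.92\linewidth}|}
\hline
S1) {\bf Reports}: Collect the reported gains and let $\hat v$ be the
resulting link values. Draw independent $\xi_j$ uniformly from $[1-\zeta,1]$,
for $j\in\cJ$.\\[2pt]
S2) {\bf Optimization}: Find $y^*\in\cY$ maximizing
$\sum_j\xi_j\hat v_jy_j$.\\[2pt]
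S3) {\bf Decomposition}: Find an explicit distribution over schedules whose
mean $\bar z$ satisfies $\bar z\ge\rho y^*$.\\[2pt]
S4) {\bf Allocation}: Draw a schedule from this distribution, and keep each
of its links $j$ with probability $\rho\xi_jy_j^*/\bar z_j$.\\[2pt]
S5) {\bf Taxes}: Charge
$T_i=\rho\big(V_{-i}-\sum_{j\notin\cJ_i}\xi_j\hat v_jy_j^*\big)$, where
$V_{-i}=\max_{y\in\cY}\sum_{j\notin\cJ_i}\xi_j\hat v_jy_j$.\\[2pt]
\hline
\end{tabular}
\end{table}

The following statement is general enough to cover Section~\ref{sec:ext} as
well. Call a randomized procedure {\it efficient} if its output can be
sampled in expected polynomial time to within any inverse-polynomial error in
total variation.

\begin{proposition}\label{prop:mech}
Let $\cJ$ be a set of links with rational powers. Let
$\cY\subseteq[0,1]^{\cJ}$ be a nonempty down-closed union of projections of
rational polytopes. Suppose that $\cJ$ and these polytopes can be listed in
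polynomial time from public data. Suppose also that an efficient procedure,
given rational $y\in\cY$ and $c\ge0$, returns a schedule $z\subseteq\cJ$ with
$\E[c\cdot z]\ge(\rho+\zeta)\,c\cdot y$.

Then the mechanism of Table~\ref{tab:mech} runs in expected polynomial time,
is truthful in expectation and individually rational, and charges nonnegative
taxes. Under truthful reports its expected throughput is at least
$\rho(1-\zeta)\max_{y\in\cY}v\cdot y$.
\end{proposition}

{\it Proof:} The Appendix shows that all steps can be carried out in expected
polynomial time. Fix $\xi$. Link $j$ is allocated with probability exactly
$\rho\xi_jy_j^*$, which gives the throughput bound. The expected utility of
user $i$ is
\[
\rho\Big(\sum_{j\in\cJ_i}\xi_jv_jy_j^*
+\sum_{j\notin\cJ_i}\xi_j\hat v_jy_j^*-V_{-i}\Big).
\]
Neither $\cY$ nor $V_{-i}$ depends on the report of user $i$. A truthful
report makes $y^*$ maximize this expression over $\cY$, and the maximum is
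nonnegative. The definition of $V_{-i}$ gives $T_i\ge0$.\done

\begin{theorem}\label{thm:main}
There is a randomized mechanism for (SYS) that is truthful in expectation,
is individually rational, charges nonnegative taxes and runs in expected
polynomial time. It always outputs a schedule. Under truthful reports its
expected throughput is at least $\frac35\OPT$.
\end{theorem}

{\it Proof:} Use the set $\cY$ of \eqref{eq:range} and the procedure of
Proposition~\ref{prop:round}, whose efficiency is checked at the end of the
proof of Lemma~\ref{lem:cell}. Apply Proposition~\ref{prop:mech} with
$\rho=0.6001$ and $\zeta=10^{-5}$. By Lemma~\ref{lem:relax}, the ratio is at
least $0.6001\,(1-10^{-5})(1-10^{-4})>3/5$.\done

\section{Discussions and Extensions}\label{sec:ext}

The loss relative to $1-1/e$ comes from the random choice of modes. In two
settings that choice can be avoided.

\begin{corollary}\label{cor:fixed}
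For every fixed $W$ and $\epsilon>0$, Theorem~\ref{thm:main} holds with
$1-1/e-\epsilon$ in place of $3/5$.
\end{corollary}

{\it Proof:} Delete the convex hull operation from \eqref{eq:range}. The
resulting set is a union over the choices of one mode per BS, and there are
polynomially many choices. Lemma~\ref{lem:relax} holds with the same proof.
To round, take $\pi_{iw}=x_{iw}$ in Lemma~\ref{lem:cell} and use
$u(x,x)\ge1-1/e$ for $x>0$. Choose $H$ and then $M$ large, and apply
Proposition~\ref{prop:mech}.\done

The second setting needs no enumeration, and the degree of the running time
does not depend on the accuracy.

\begin{theorem}\label{thm:light}
For every fixed rational $\delta\in(0,1/100)$ and any number of BSs, there is
a mechanism with the incentive, feasibility and running time properties of
Theorem~\ref{thm:main} whose expected throughput is at least
$(1-1/e)(1-10\sqrt\delta)\OPT_\delta$.
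\end{theorem}

The proof is in the Appendix. Together with Theorem~\ref{thm:hard}, it shows
that if $\mathrm{NP}\ne\mathrm{RP}$, the best polynomial-time ratio against
$\OPT_\delta$ tends to $1-1/e$ as $\delta\to0$, with or without truthfulness.

A sharper proof of Lemma~\ref{lem:share} alone cannot give $1-1/e$ in
general. Let each pair $(x_w,\mu_w)$ equal $(1/2,1)$ with probability $2/W$
and $(0,0)$ otherwise. With $n\ge1$ requests, equal shares are optimal and
the maximum in \eqref{eq:share} is $2-1/n$. As $W$ grows, $n$ becomes Poisson
with mean $2$. The constant in the lemma is therefore at most
$\frac12\E[(2-1/n)\mathbf 1\{n\ge1\}]<0.616$.

\section{Conclusion}\label{sec:concl}

For BSs on disjoint bands, association, channel assignment and power control
can be carried out together, truthfully in expectation and in expected
polynomial time, with $3/5$ of the optimal throughput. We have not determined
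whether $1-1/e$ can be approached truthfully on all instances. It is also
open whether a deterministic or a distributed truthful mechanism can beat
$1/2$ in polynomial time.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:hard}}

In welfare maximization with coverage valuations, each bidder has a finite
ground set, and each item covers an explicitly given subset of it. The items
are divided among the bidders so as to maximize the total number $C$ of
covered points. For every $\epsilon'>0$ it is NP-hard to distinguish
$C\ge C_0$ from $C\le(1-1/e+\epsilon')C_0$, where $C_0$ is given
\cite{KLMM}.

Make a BS with $\gamma_w=1$ for each bidder. Take $r=\lceil1/\delta\rceil$
disjoint copies of the items and of the ground sets. Each copy of an item is
a user, and each copy of a point is a channel of the corresponding BS. Fix an
integer $t>1$. A gain equals $(2K)^t$ if the item covers the point and both
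belong to the same copy. All other gains are zero.

No association covers more than $rC$ channels, so
$\OPT\le rC(t+1)\log(2K)$. Conversely, use an optimal division in every copy
and spread each budget evenly over the channels of its BS. Each user then
receives power at most $1/r\le\delta$, so
$\OPT_\delta\ge rC(t-1)\log(2K)$. For small $\epsilon'$ and large $t$, the
supposed algorithm therefore has, in the first case, an expected value
exceeding the upper bound of the second case by a constant factor. Its output
is at most a constant times its expectation, so it exceeds that bound by a
constant factor with constant probability. In the second case it never does.
Truncating its running time gives $\mathrm{NP}=\mathrm{RP}$.\done

\subsection{Proof of Lemma \ref{lem:cell}}

In a small mode, keep link $j$ with probability $y_j$ if its user is in $S$.
The claim follows from $u(1,\pi)=\pi$. Now consider a large mode $(L,B)$, and
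ignore users with $x_i=0$.

{\bf Step 1) Selection.} We run independent Poisson processes of {\it events}
on the time axis $[0,\infty)$. An event marks some channels, and each mark is
either a link on that channel or a blank.
\begin{itemize}
\item A light user $i$ has events at rate $x_i$. Independently for each
channel $k$, such an event marks $k$ with link $j$ of user $i$ with
probability $y_j/x_i$, and leaves $k$ unmarked with probability
$1-y_{ik}/x_i$.
\item A link $j$ of a heavy user has events at rate $y_j$. They mark only its
channel, with $j$.
\item Channel $k$ has events at rate $1-\sum_iy_{ik}$. They mark only $k$,
with a blank.
\end{itemize}
Every channel is marked at total rate one. Its first mark is $j$ with
probability $y_j$, independently of the time of that mark.

For a light user put $m_i=-\log(1-\pi_i)/x_i\in[0,\infty]$. Its first event
occurs by time $m_i$ with probability $\pi_i$. We couple this occurrence with
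$i\in S$; that is, the BS samples the process conditionally on whether
$i\in S$. For a heavy user put $m_i=\infty$, and let its processes be
independent of $S$.

A link $j$ of user $i$ is {\it selected} if it is the first mark on its
channel, that mark occurs by time $m_i$, and $i\in S$. This has probability
$y_j(1-e^{-m_i})$ for a light user and $y_j\pi_i$ for a heavy user. Both equal
$y_ju(x_i,\pi_i)$.

{\bf Step 2) Concentration.} Let $X_k$ be the level of the first mark on
channel $k$, with level zero for a blank, and let $X=\sum_kX_k$. The selected
links have total level at most $X$, and $\E X\le L$. Two distinct channels
$k,k'$ are marked simultaneously at rate
\[
J=J_{kk'}=\sum_{i\notin B}y_{ik}y_{ik'}/x_i\le1.
\]
Events marking at least one of them occur at rate $2-J$. Condition on the
first such event. If it marks only one of the two channels, the first mark on
the other has its original distribution. Hence
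\[
\E[X_kX_{k'}]\le\frac{H^2J+2\,\E X_k\,\E X_{k'}}{2-J}
\le H^2J+(1+J)\,\E X_k\,\E X_{k'},
\]
and $\operatorname{Cov}(X_k,X_{k'})\le2H^2J_{kk'}$. By \eqref{eq:light} and
\eqref{eq:basic},
\[
\sum_{k\ne k'}J_{kk'}\le\sum_{i\notin B}\frac{(\sum_ky_{ik})^2}{x_i}
\le\frac LM\sum_jy_j\le\frac{L^2}M.
\]
Also $\sum_k\operatorname{Var}X_k\le HL\le HL^2/M$. Thus
$\operatorname{Var}X\le3H^2L^2/M$, and
\begin{equation}\label{eq:excess}
\E(X-L)^+\le HL\sqrt{3/M}.
\end{equation}

{\bf Step 3) Conditioning on one link.} Suppose that the first mark on $k$ is
$j$, at time $t$. By the independence properties of Poisson processes, the
conditioned events can be obtained from an unconditioned copy as follows.
Delete all events that mark $k$ before time $t$, and insert at time $t$ one
event conditioned to carry the mark $j$.

The expected number of deleted events is $t$. By \eqref{eq:light}, each
deleted or inserted event marks at most $1+L/M\le2L/M$ channels in
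expectation. Only these channels can change their first mark, and each
changes $X$ by at most $H$. So the conditioning adds at most $2H(t+1)L/M$ to
the bound \eqref{eq:excess}. Given that $j$ is selected, $t$ is a unit
exponential variable conditioned to be at most $m_i$, and its mean is at most
one. Therefore
\begin{equation}\label{eq:cond}
\E\big[(X-L)^+\mid j\text{ selected}\big]\le HL\big(\sqrt{3/M}+4/M\big).
\end{equation}

{\bf Step 4) Enforcing the budget.} Let $X'\le X$ be the total level of the
selected links. If $X'\le L$, keep them all. Otherwise lay them out as
consecutive arcs of lengths $\ell_j$ on a circle of circumference $X'$. Place
a window of length $L$ uniformly at random, and keep the links whose arcs lie
inside it. The result is a schedule. A selected link is dropped with
probability at most $1-(L-H)/X'\le(H+(X-L)^+)/L$. By \eqref{eq:cond} and
$L>M\ge25$, the probability that $j$ is dropped, given that it is selected,
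is at most $H(\sqrt{3/M}+5/M)\le3H/\sqrt M$. This proves the bound.

The processes need only be run until every channel is marked. Their total
rate is at most $N+K$, so this takes at most $(N+K)K$ events in expectation.
Sampling them with polynomially many bits gives any inverse-polynomial error
in total variation. The roundings built on this lemma are therefore
efficient.\done

\subsection{Proof of Lemma \ref{lem:share}}

{\bf Step 1) Reduction to Poisson requests.} For a finite multiset $A$ of
pairs $r=(x,\mu)$, let $\Phi(A)$ be the maximum in \eqref{eq:share}. Let
$d_r(t)$ be the length of the set of $\pi\in[0,1]$ on which
$\mu\,\partial_\pi u(x,\pi)>t$. By concavity it is optimal to hand out the
unit of probability in decreasing order of marginal value, so
\[
\Phi(A)=\int_0^\infty\min\Big\{1,\sum_{r\in A}d_r(t)\Big\}\,dt.
\]
It follows that $\Phi(A+C)-\Phi(A)\le\sum_{r\in C}(\Phi(A+r)-\Phi(A))$ for
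every multiset $C$. Hence $\E\Phi$ does not increase if the pair of one BS is
replaced by a Poisson number, with mean one, of independent copies of it.
Make this replacement for every BS, and discard pairs with $x=0$.

The requests now form a Poisson process on $(0,1]$ whose intensity $\Lambda$
satisfies $\int x\,d\Lambda\le1$. Put $s=\int x^2\,d\Lambda\in[0,1]$, and
define
\[
\kappa=\begin{cases}0.36,&s\le1/3,\\0.33,&s>1/3,\end{cases}
\qquad\omega(x)=\frac{x}{1-\kappa x}.
\]
Give the requests shares proportional to $\omega(x)$, and let $Z$ be the sum
of $\omega$ over all requests. Seen from one point of a Poisson process, the
other points have the original distribution (the Mecke formula). So it
suffices to prove that
\begin{equation}\label{eq:goal}
\E\Big(\frac{Z}{Z+\omega(x)}\Big)^{1/x}\le0.3996
\qquad\text{for all }x\in(0,1].
\end{equation}
By continuity we may assume $x<1$.

{\bf Step 2) A moment of $Z$.} We have $\E e^{-tZ}=e^{-\Psi(t)}$, where
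$\Psi(t)=\int(1-e^{-t\omega(x)})\,d\Lambda$. Let $a,b>0$, and let $T$ be
exponential with mean $a$. By Jensen's inequality,
\[
\E\frac b{b+Z}=\int_0^\infty be^{-bt-\Psi(t)}dt
=ab\,\E e^{T/a-bT-\Psi(T)}\ge ab\,e^{1-ab-\E\Psi(T)}.
\]
Put $\theta=\kappa-a$. On $[0,1]$ the convex function $1/(1-\theta x)$ lies
below its chord $1+x\theta/(1-\theta)$. Hence
\[
\E\Psi(T)=\int\frac{a\omega(x)}{1+a\omega(x)}\,d\Lambda
=a\int\frac{x}{1-\theta x}\,d\Lambda\le a+\frac{as\theta}{1-\theta}.
\]
We conclude that
\begin{equation}\label{eq:D}
\E\frac{bZ}{b+Z}\le D:=
b\Big[1-ab\exp\Big(1-ab-a-\frac{as\theta}{1-\theta}\Big)\Big].
\end{equation}
The quantity $D$ is nondecreasing in $s$ if $a\le\kappa$ and nonincreasing
if $a\ge\kappa$.

{\bf Step 3) A pointwise bound.} Suppose that $\lambda:=\kappa+1/b<1$, so
that $\omega=\omega(x)<b$. For $Z>0$, the weighted arithmetic--geometric mean
inequality gives
\[
1+\frac\omega Z
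=(1-x)\,\frac{1-\omega/b}{1-x}+x\,\frac{\omega(b+Z)}{xbZ}
\ge\Big(\frac{1-\omega/b}{1-x}\Big)^{1-x}
\Big(\frac{\omega(b+Z)}{xbZ}\Big)^{x}.
\]
Raise this to the power $-1/x$, and use $x/\omega=1-\kappa x$ and
$1-\omega/b=(1-\lambda x)/(1-\kappa x)$. We obtain
\begin{equation}\label{eq:F}
\Big(\frac Z{Z+\omega}\Big)^{1/x}\le F(x)\,\frac{bZ}{b+Z},\qquad
F(x):=(1-\kappa x)^{1/x}\Big(\frac{1-x}{1-\lambda x}\Big)^{1/x-1},
\end{equation}
which also holds for $Z=0$. The function $F$ extends continuously to $[0,1]$,
with $F(0)=e^{1/b-1}$ and $F(1)=1-\kappa$. The left side of \eqref{eq:goal}
is thus at most $D\,F(x)$.

{\bf Step 4) Only endpoints matter.} For $0\le x<1$,
\[
\log F(x)=-\int_0^\kappa\frac{dt}{1-tx}-(1-x)\int_\lambda^1\frac{dt}{1-tx}
=\frac1b-1+\sum_{n\ge1}f_nx^n,
\]
where $f_n=\int_\lambda^1t^{n-1}(1-t)\,dt-\int_0^\kappa t^n\,dt$. Since
$\kappa<\lambda<1$, the sequence $f_n/\kappa^n$ increases to $+\infty$. So
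there is an $n_0\ge1$ with $f_n\le0$ for $n<n_0$ and $f_n>0$ for $n\ge n_0$.
Every term of
\[
x^{1-n_0}(\log F)'(x)=\sum_{n\ge1}nf_nx^{n-n_0}
\]
is then nondecreasing on $(0,1)$. Hence $F'$ can change sign only from
negative to positive. On any closed subinterval of $[0,1]$, the maximum of
$F$ is attained at an endpoint.

{\bf Step 5) Choice of constants.} Table~\ref{tab:const} covers all $s$ and
$x$, and each row has $\kappa+1/b<1$. Its entries are the values of
\eqref{eq:D} at the worse endpoint of the range of $s$, and of $F$ at the two
endpoints of the range of $x$, all rounded upward. In every row
$D\max F\le0.3996$. This proves \eqref{eq:goal}.\done

\begin{table}[htb]
\caption{Constants for the Proof of Lemma \ref{lem:share}}\label{tab:const}
\centering\small
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$s$&$\kappa$&$x$&$a$&$b$&$D$&$F$ (left)&$F$ (right)&$D\max F$\\\hline
$[0,\frac13]$&0.36&$[0,\frac23]$&0.30&2.50&0.7278&0.5489&0.5447&0.3995\\
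$[0,\frac13]$&0.36&$[\frac23,1]$&0.38&1.65&0.6227&0.6412&0.6400&0.3993\\\hline
$(\frac13,1]$&0.33&$[0,\frac23]$&0.33&2.25&0.6963&0.5738&0.5719&0.3996\\
$(\frac13,1]$&0.33&$[\frac23,\frac9{10}]$&0.37&1.70&0.6246&0.6387&0.6359&0.3990\\
$(\frac13,1]$&0.33&$[\frac9{10},1]$&0.40&1.50&0.5922&0.6738&0.6700&0.3991\\\hline
\end{tabular}
\end{table}

\subsection{Proof of Proposition \ref{prop:mech}: Implementation}

{\bf Step S2.} As in \cite{DRY}, we raise the precision only as far as
needed. Since $\cY$ is down-closed, we may impose $y_j=0$ whenever
$\hat v_j=0$. Let $\mathcal V$ be the set of projections of vertices of the
listed polytopes, with these constraints added. For some polynomial $P$ in
the input length, $|\mathcal V|\le2^P$, distinct coordinate values of points
of $\mathcal V$ differ by at least $2^{-P}$, and every positive $\hat v_j$ is
at least $2^{-P}$.

Let $d=|\cJ|$. For $t=1,2,\dots$, reveal enough bits of $\xi$ to compute a
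rational vector $\tilde v$ within $2^{-t}$ of $(\xi_j\hat v_j)_j$ in every
coordinate. Find a point of $\mathcal V$ that is optimal for $\tilde v$.
Accept it if it is also optimal for the $2d$ vectors obtained by changing one
coordinate of $\tilde v$ by $\pm d2^{-t}$. The exact objective lies in the
convex hull of these vectors, so an accepted point is exactly optimal.

The test succeeds if the exact values of all points of $\mathcal V$ are more
than $4d2^{-t}$ apart. Take two distinct points, and condition on all of
$\xi$ except one coordinate in which they differ. The difference of their
values is then uniform on an interval of length at least $\zeta2^{-2P}$. By a
union bound, round $t$ fails with probability at most $8d\,2^{4P-t}/\zeta$.
Round $t$ takes time polynomial in $t$ and the input length, so the expected
total time is polynomial.

{\bf Step S3.} We follow \cite{CV,LS}. Given $c\ge0$ with $c\cdot y^*>0$, we
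can find a schedule with $c\cdot z>\rho\,c\cdot y^*$ in expected polynomial
time. If a single link has this property, return it. Otherwise every schedule
has $c\cdot z\le K\,c\cdot y^*$. Sample the rounding procedure to within
$\zeta/(2K)$ in total variation, replacing any infeasible output by the empty
schedule. The sample has mean weight at least $(\rho+\zeta/2)\,c\cdot y^*$,
so it succeeds with probability at least $\zeta/(2K)$. Success is checked
exactly, and we repeat until it occurs.

This gives a separation oracle for the system
\[
c\ge0,\qquad\rho\,c\cdot y^*\ge1,\qquad
c\cdot z\le1\ \text{ for all schedules }z\subseteq\cJ,
\]
and shows that the system is infeasible. The ellipsoid method \cite{GLS}
finds, with polynomially many oracle calls, a family $\mathcal Z$ of
schedules whose constraints already make it infeasible. By linear programming
duality there are weights $\beta_z\ge0$, $z\in\mathcal Z$, with
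$\sum_z\beta_z\le1$ and $\sum_z\beta_zz\ge\rho y^*$. Compute them, and give
the remaining probability to the empty schedule.

{\bf Steps S4 and S5.} The probabilities in S4 and the taxes in S5 can be
approximated within $2^{-t}$ in time polynomial in $t$ and the input length.
Each random choice is made exactly by comparison with a uniform number whose
bits are revealed as needed. If taxes must be integers in some monetary unit,
charge $\lfloor T_i+U\rfloor$ with $U$ uniform on $[0,1)$. This charge is
nonnegative, has mean $T_i$, and is computed in the same way.\done

\subsection{Proof of Theorem \ref{thm:light}}

Let $L=\lceil K/\delta\rceil$. Let $\cJ$ consist of the links whose power
$p_j$ is a multiple of $1/L$ and at most $2\delta$. Define $\cY$ by
$x,y\ge0$, by $\sum_wx_{iw}\le1$ for all $i$, and by the following
constraints on the links of each cell $w$:
\[
\sum_iy_{ik}\le1,\qquad y_{ik}\le x_{iw},\qquad\sum_jp_jy_j\le1,\qquad
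\sum_{j\in\cJ_i}p_jy_j\le2\delta x_{iw}.
\]
In a schedule attaining $\OPT_\delta$, multiply the powers by $1-\delta$ and
round them up to multiples of $1/L$. Rounding adds at most $\delta$ to the
power of any cell or user. The result lies in $\cY$, and by concavity its
value is at least $(1-\delta)\OPT_\delta$.

To round $y\in\cY$, attach user $i$ to BS $w$ with probability
$1-e^{-x_{iw}}\le x_{iw}$, independently across users. In each cell run
Step~1 of the proof of Lemma~\ref{lem:cell} with every user light, so that
$m_i=1$. Link $j$ is selected with probability $(1-1/e)y_j$.

Now let $X$ be the total power of {\it all} marks made in the cell during
$[0,1]$. It bounds the selected power, and $\E X\le1$. The power carried by
one event of user $i$ is a sum of independent terms in $[0,2\delta]$, and its
mean $q_i$ is at most $2\delta$. Since $X$ is compound Poisson,
\[
\operatorname{Var}X\le\sum_ix_{iw}(q_i^2+2\delta q_i)
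\le4\delta\sum_ix_{iw}q_i\le4\delta.
\]
In the conditioning of Step~3, deletions can only decrease this $X$, and the
inserted event adds at most $4\delta$ in expectation. Hence
$\E[(X-1)^+\mid j\text{ selected}]\le2\sqrt\delta+4\delta$. Apply Step~4 with
arcs of lengths $p_j\le2\delta$ and a window of length one. A selected link
is dropped with probability at most $2\sqrt\delta+6\delta$.

Every link is therefore scheduled with probability at least
$(1-1/e)(1-8\sqrt\delta)y_j$. Since
$(1-\delta)(1-8\sqrt\delta)>1-10\sqrt\delta$, Proposition~\ref{prop:mech}
with suitable $\rho$ and $\zeta$ completes the proof.\done

\end{document}
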